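\documentclass[10pt,letterpaper]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\Q}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\spn}{\operatorname{sp}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{A Pathwise Proof of Vector Bellman Optimality for\\
Multichain Robust Average-Reward Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multichain robust Markov decision process, the best worst-case average reward is a vector with one entry per initial state. Wang and Atia recently showed that, under compact $(s,a)$-rectangular ambiguity, any solution of a nested gain-bias system determines this vector and yields a stationary saddle point for four average-payoff criteria. We give a short proof of their theorem that follows individual trajectories. The gain drifts have a finite sum almost surely, so play accumulates only at moves that preserve the gain, and there the bias equation applies as it stands. One lemma, based on two textbook martingale theorems, then covers both players and all four criteria. We also prove their two companion theorems. The solvability criterion follows from the finite intersection property, without an existence theorem for compact action sets. The planning guarantee follows from the same pathwise lemma and, with two known value limits, extends to models in which the gain-bias system has no solution.
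\end{abstract}

\section{Introduction}
A Markov decision process (MDP) \cite{puterman} describes a controller whose actions earn rewards and steer a random state. When the transition probabilities are known only to lie in given sets, the robust formulation \cite{iyengar,nilim} lets an opponent, nature, choose them. Under the average-reward criterion, the value of the resulting game is called the gain. It can vary with the initial state, because play may settle in different recurrent classes.

A state-dependent gain calls for two nested optimality equations. The first compares moves by the expected gain of the next state. The second involves a bias vector and constrains only the moves that tie in the first. A proof of optimality must therefore account for moves about which the second equation says nothing. With finitely many moves, adding a large multiple of the gain to the bias solves this problem \cite{denardo,puterman}. With curved ambiguity sets no multiple need suffice, since nature may give up $u^2$ in gain to win $u$ in bias, for arbitrarily small $u$.

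Earlier robust Bellman theory covers constant gains \cite{wang2023,wangsi}, and finite stochastic games cover polytopic ambiguity \cite{akian}. For general compact sets, Grand-Cl\'ement, Petrik and Vieille \cite{gpv} established the value and the equivalence of the usual payoff criteria. Wang and Atia \cite{wa} then formulated the vector Bellman system and proved its central result, the Bellman optimality theorem \cite[Theorem~4.1]{wa}. Their proof bounds the bias advantage of each move by a tolerance plus a multiple of its gain drift, and derives a finite-horizon estimate in expectation for each player. It reaches the sample-path criteria through the payoff equivalence of \cite{gpv}, which draws on Bierth's theory of compact-action MDPs \cite{bierth}. Their solvability criterion imports a further compact-action theorem, due to Schweitzer \cite{schweitzer}. We know of no other proofs of their results. This suggests a question: \textit{can the vector Bellman system be justified directly, without the value theory of compact-action models?} We show that it can. Our contributions are the following.

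\textbf{A pathwise proof of Bellman optimality.}
We prove \cite[Theorem~4.1]{wa} in full from one short lemma. When a player follows the Bellman selector, the gain drift has a fixed sign and a finite total, so it tends to zero on almost every trajectory. Every cluster point of the sequence of moves is then a move to which the bias equation applies. This bounds the most demanding payoff criterion, and Fatou's lemma gives the other three. The proof needs no trade-off constants, finite-horizon estimates, or prior results on values (Section~\ref{sec:bellman}).

\textbf{Solvability by finite intersection.}
We prove the exact solvability criterion \cite[Theorem~5.2]{wa} without citing Schweitzer's theorem. Its bias condition lets us solve any finite subset of the Bellman inequalities inside one fixed compact box, so all of them can be solved at once (Section~\ref{sec:solvability}).

\textbf{Planning with or without a certificate.}
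We give a self-contained proof of the planning theorem \cite[Theorem~6.1]{wa}. The Bellman solution enters the iteration analysis only through a sequence of comparison points, and discounted values can serve as such points in every model. Two known value limits therefore remove the solvability hypothesis (Section~\ref{sec:planning}).

\textit{Roadmap.} Section~\ref{sec:model} sets up the model. Section~\ref{sec:bellman} contains the whole proof of the main theorem, and Sections~\ref{sec:solvability} and~\ref{sec:planning} treat its companions. Appendix~\ref{app:related} gives the origin of each ingredient. Appendix~\ref{app:cited} states the value results that we use, only for models with no Bellman solution.

\section{Problem Formulation and Preliminaries}
\label{sec:model}
We work in the model of \cite{wa}. The state set $S$ and the action sets $A(j)$ are finite and nonempty. Each pair $(j,a)$ has a reward $r_{ja}\in\R$ and a nonempty compact set $\U_{ja}\subseteq\Delta(S)$ of transition rows, which need not be convex. A \emph{move} is a triple $\xi=(j,a,p)$ with $a\in A(j)$ and $p\in\U_{ja}$. We compare vectors coordinatewise, write $\|\cdot\|$ for the supremum norm, and put $\spn(x):=\max_jx_j-\min_jx_j$.

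In state $S_t$ the controller picks $A_t$, nature then picks $p_t\in\U_{S_tA_t}$, and $S_{t+1}$ is drawn from $p_t$. The randomized history-dependent strategies of the two players form $\Pi_H$ and $\Q_H$. The deterministic stationary ones form $\Pi_D:=\prod_jA(j)$ and $\Q_S:=\prod_{j,a}\U_{ja}$. Let $\xi_t:=(S_t,A_t,p_t)$, and let $\mathcal G_t$ be generated by $\xi_0,\dots,\xi_t$. Under every strategy pair,
\begin{equation}
 \E[f(S_{t+1})\mid\mathcal G_t]=p_t^\top f\qquad(f\in\R^S).
 \label{eq:transition}
\end{equation}

\textbf{Payoffs.} Put $X_N:=N^{-1}\sum_{t<N}r_{S_tA_t}$. For an initial state $i$ and strategies $(\sigma,\tau)$, let $J_N(i;\sigma,\tau):=\E X_N$ and
\[
 I_i^-:=\E\liminf_NX_N,\qquad J_i^-:=\liminf_N\E X_N,\qquad
 J_i^+:=\limsup_N\E X_N,\qquad I_i^+:=\E\limsup_NX_N .
\]
The rewards are bounded, so Fatou's lemma gives
\begin{equation}
 I_i^-\le J_i^-\le J_i^+\le I_i^+ .
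 \label{eq:fatou}
\end{equation}

\textbf{Vector gain.} A pair $(\pi,q)\in\Pi_D\times\Q_S$ defines a finite Markov chain, so $J_N(i;\pi,q)$ converges. The robust gain of $\pi$ and the optimal robust gain are
\begin{equation}
 g_i^\pi:=\inf_{q\in\Q_S}\lim_NJ_N(i;\pi,q),\qquad g_i^\star:=\max_{\pi\in\Pi_D}g_i^\pi .
 \label{eq:gain}
\end{equation}

\textbf{Dynamic programming operators.} Let $m_{ja}(x):=\min_{p\in\U_{ja}}p^\top x$ and $(Tx)_j:=\max_{a\in A(j)}\{r_{ja}+m_{ja}(x)\}$. The map $T$ preserves order and commutes with the addition of constant vectors. Any map with these two properties is nonexpansive in $\|\cdot\|$.

\textbf{Martingale facts.} We use two classical theorems \cite[Chapters~11--12]{williams}. A uniformly bounded submartingale converges almost surely and in mean. Uniformly bounded martingale differences $M_t$ obey the strong law $N^{-1}\sum_{t=1}^NM_t\to0$ almost surely.

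\section{Vector Bellman optimality}
\label{sec:bellman}

\subsection{The Bellman system and the main theorem}
For $g\in\R^S$, define the active actions $A_g(j):=\{a\in A(j):m_{ja}(g)=g_j\}$ and the gain faces $F_{ja}(g):=\argmin_{p\in\U_{ja}}p^\top g$. The system of \cite{wa} asks for $g,h\in\R^S$ such that, at every state $j$,
\begin{equation}
 g_j=\max_{a\in A(j)}m_{ja}(g),\qquad
 g_j+h_j=\max_{a\in A_g(j)}\ \min_{p\in F_{ja}(g)}\{r_{ja}+p^\top h\}.
 \label{eq:bellman}
\end{equation}
We call these the gain equation and the bias equation.

\begin{theorem}[Bellman optimality, {\cite[Theorem~4.1]{wa}}]
\label{thm:main}
Let $(g,h)$ solve \eqref{eq:bellman}. Let $\pi(j)$ be any action attaining the maximum in the bias equation. For every pair $(j,a)$ take any $q_{ja}\in F_{ja}(g)$, required to minimize $p^\top h$ over $F_{ja}(g)$ when $a\in A_g(j)$. Then, for each $\Psi\in\{I^-,J^-,J^+,I^+\}$,
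\begin{equation}
 \Psi_i(\sigma,q)\le g_i\le\Psi_i(\pi,\tau)
 \qquad(i\in S,\ \sigma\in\Pi_H,\ \tau\in\Q_H).
 \label{eq:saddle}
\end{equation}
Moreover, $g=g^\star$ and $J_N(i;\pi,q)\to g_i^\star$ for all $i$.
\end{theorem}

\subsection{Verification along a trajectory}
For arbitrary $g,h\in\R^S$, the gain drift and the bias residual of a move $\xi=(j,a,p)$ are, as in \cite{wa},
\[
 d(\xi):=p^\top g-g_j,\qquad e(\xi):=r_{ja}+p^\top h-g_j-h_j .
\]
The next lemma does not refer to who chooses the moves, so it serves both players.

\begin{lemma}[Pathwise verification]
\label{lem:path}
Let $g,h\in\R^S$, and let $D$ be a compact set of moves such that
\begin{equation}
 d\ge0\ \text{ on }D,\qquad e\ge0\ \text{ on }D\cap\{d=0\}.
 \label{eq:lex}
\end{equation}
If a strategy pair started at $i$ almost surely makes all its moves in $D$, then $I_i^-\ge g_i$.
\end{lemma}

\begin{proof}
By \eqref{eq:transition}, $\E[g(S_{t+1})-g(S_t)\mid\mathcal G_t]=d(\xi_t)\ge0$. So $g(S_t)$ is a bounded submartingale. Its limit $G$ satisfies
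\[
 0\le\E\sum_{t\ge0}d(\xi_t)=\E G-g_i<\infty .
\]
Hence $d(\xi_t)\to0$ almost surely. On such a trajectory every cluster point of $(\xi_t)$ lies in $D\cap\{d=0\}$. Since $D$ is compact and $e$ is continuous, $\liminf_te(\xi_t)\ge0$.

By \eqref{eq:transition} again, $M_{t+1}:=h(S_{t+1})-p_t^\top h$ are bounded martingale differences. The definition of $e$ gives
\begin{equation}
 X_N=\frac1N\sum_{t<N}g(S_t)+\frac1N\sum_{t<N}e(\xi_t)+\frac{h(S_0)-h(S_N)}N+\frac1N\sum_{t<N}M_{t+1}.
 \label{eq:identity}
\end{equation}
Almost surely, the first term tends to $G$, the second has nonnegative lower limit, and the last two tend to zero. Thus $\liminf_NX_N\ge G$, and $I_i^-\ge\E G\ge g_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{1. The controller.} Under $\pi$, all moves lie in the compact set
\[
 D_\pi:=\{(j,\pi(j),p):j\in S,\ p\in\U_{j,\pi(j)}\}.
\]
Since $\pi(j)$ is active, $d\ge0$ on $D_\pi$, with equality only if $p\in F_{j,\pi(j)}(g)$. For such $p$, the bias equation and the choice of $\pi(j)$ give $e\ge0$. Lemma~\ref{lem:path} yields $I_i^-(\pi,\tau)\ge g_i$.

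\emph{2. Nature.} Under $q$, all moves lie in the finite set
\[
 D_q:=\{(j,a,q_{ja}):j\in S,\ a\in A(j)\}.
\]
Here $d=m_{ja}(g)-g_j\le0$, with equality only if $a$ is active. For such $a$, the bias equation and the choice of $q_{ja}$ give $e\le0$. Lemma~\ref{lem:path}, applied to $(-r,-g,-h)$, yields $I_i^+(\sigma,q)\le g_i$.

\emph{3. The value.} These two bounds and \eqref{eq:fatou} prove \eqref{eq:saddle}. Taking stationary opponents in \eqref{eq:saddle} gives $g^{\pi'}\le g\le g^\pi$ for every $\pi'\in\Pi_D$, so $g=g^\star$. Taking $(\sigma,\tau)=(\pi,q)$ gives $J_N(i;\pi,q)\to g_i$.
\end{proof}

\begin{remark}
The proof gives more than the statement. Against every opponent, $\pi$ secures $\liminf_NX_N\ge\lim_tg(S_t)$ almost surely, and $q$ secures $\limsup_NX_N\le\lim_tg(S_t)$ almost surely.
\end{remark}

\section{Stationary conditions for solvability}
\label{sec:solvability}
Theorem~\ref{thm:main} starts from a solution of \eqref{eq:bellman}. We next prove the criterion of \cite{wa} for one to exist.

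For a stochastic matrix $P$ and a reward vector $c$, let $P^\infty$ be the Ces\`aro limit of the powers of $P$. The chain has gain $\eta:=P^\infty c$ and canonical bias $w:=(I-P+P^\infty)^{-1}(c-\eta)$. The only cited fact in this section is Blackwell's expansion for a single finite chain \cite{blackwell}, \cite[Section~8.2]{puterman}:
\begin{equation}
 v_\beta:=(I-\beta P)^{-1}c=\frac{\eta}{1-\beta}+w+o(1)\qquad(\beta\uparrow1).
 \label{eq:laurent}
\end{equation}
Since $(I-\beta P)^{-1}$ has nonnegative entries for $0\le\beta<1$,
\begin{equation}
 x\le c+\beta Px\quad\Longrightarrow\quad x\le v_\beta .
 \label{eq:compare}
\end{equation}

Fix a solution $g$ of the gain equation and put $c_{ja}:=r_{ja}-g_j$. The bias equation reads $Kh=h$, where
\[
 (Kx)_j:=\max_{a\in A_g(j)}\ \min_{p\in F_{ja}(g)}\{c_{ja}+p^\top x\}.
\]
Like $T$, this map preserves order and commutes with the addition of constants. Let $\Pi_g:=\prod_jA_g(j)$, $\Q_g:=\prod_j\prod_{a\in A_g(j)}F_{ja}(g)$, and $\Q_g^\pi:=\prod_jF_{j,\pi(j)}(g)$. For $\pi\in\Pi_g$ and $q$ in $\Q_g$ or $\Q_g^\pi$, write $\eta^{\pi,q}$ and $w^{\pi,q}$ for the gain and canonical bias of the induced chain with rewards $c_{j,\pi(j)}$.

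\begin{theorem}[Solvability, {\cite[Theorem~5.2]{wa}}]
\label{thm:solv}
The following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $K$ has a fixed point in $\R^S$.
\item The sequence $(K^N0)_{N\ge0}$ is bounded.
\item There are $\ell,u\in\R^S$ with $\ell\le K\ell$ and $Ku\le u$.
\item There are $\bar\pi\in\Pi_g$, $\bar q\in\Q_g$, and $B<\infty$ such that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\eta^{\bar\pi,q}\ge0$ for all $q\in\Q_g^{\bar\pi}$;
\item $\eta^{\pi,\bar q}\le0$ for all $\pi\in\Pi_g$;
\item $w^{\bar\pi,q}\ge-B\one$ for all $q\in\Q_g^{\bar\pi}$ with $\eta^{\bar\pi,q}=0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The substance of the theorem is a statement about linear inequalities. Let $C=(C_j)_{j\in S}$ be a family of nonempty subsets of $\R\times\Delta(S)$. A \emph{selection} $f\in\prod_jC_j$ assigns a reward and a row to each state, and so has data $c^f,P^f,\eta^f,w^f,v_\beta^f$. Call $\ell\in\R^S$ a \emph{subsolution} of $C$ if
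\begin{equation}
 \ell_j\le c+p^\top\ell\qquad\text{for all }j\in S\text{ and }(c,p)\in C_j .
 \label{eq:sub}
\end{equation}

\begin{lemma}[Zero-gain inequality form of {\cite[Theorem~1]{schweitzer}}]
\label{lem:box}
If $C$ has a subsolution, then for some $B<\infty$ every selection $f$ satisfies
\begin{equation}
 \eta^f\ge0,\qquad\text{and}\qquad w^f\ge-B\one\ \text{ if }\eta^f=0 .
 \label{eq:cond}
\end{equation}
Conversely, if \eqref{eq:cond} holds for every selection and some selection $\bar f$ has $\eta^{\bar f}=0$, then $C$ has a subsolution.
\end{lemma}

\begin{proof}
\emph{1. Necessity.} Add a constant to the subsolution so that $\ell\le0$. Then $\ell\le c^f+P^f\ell\le c^f+\beta P^f\ell$, so $\ell\le v_\beta^f$ for all $\beta$ by \eqref{eq:compare}. Now \eqref{eq:laurent} gives \eqref{eq:cond} with $B=\|\ell\|$.

\emph{2. Reduction to finite sets.} For the converse, we find a subsolution in the compact box $W:=\{x:-B\one\le x\le w^{\bar f}\}$. Each inequality in \eqref{eq:sub} defines a closed set, so it suffices to satisfy any finitely many of them in $W$. We may therefore assume that each $C_j$ is finite and contains $\bar f_j$. Condition \eqref{eq:cond} is inherited with the same $B$.

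\emph{3. Finite sets.} Let $x^\beta$ solve $x_j^\beta=\min_{(c,p)\in C_j}\{c+\beta p^\top x^\beta\}$, a fixed-point equation for a contraction. There are finitely many selections, so one selection $f$ attains these minima along a sequence $\beta\uparrow1$. Along it, \eqref{eq:compare} gives
\[
 v_\beta^f=x^\beta\le v_\beta^{\bar f}.
\]
By \eqref{eq:laurent}, $\eta^f\le\eta^{\bar f}=0$, so $\eta^f=0$ by \eqref{eq:cond}. Hence $x^\beta\to w^f$ and $-B\one\le w^f\le w^{\bar f}$. Passing to the limit in the equation for $x^\beta$ shows that $w^f\in W$ is a subsolution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solv}]
\emph{1. (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a).} This part is standard; compare \cite{gg}. If $Kh=h$, then $\|K^N0-h\|\le\|h\|$. If $(K^N0)$ is bounded, let $\ell$ and $u$ be its coordinatewise upper and lower limits, respectively. For each $\theta>0$, eventually $K^N0\le\ell+\theta\one$ and thus $K^{N+1}0\le K\ell+\theta\one$. So $\ell\le K\ell$, and symmetrically $Ku\le u$. Given (c), add a constant to $u$ so that $\ell\le u$. Then $K^N\ell$ increases and stays below $u$, and its limit is a fixed point.

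\emph{2. (c)$\Leftrightarrow$(d).} For $\bar\pi\in\Pi_g$ and $\bar q\in\Q_g$, define
\[
 C_j^{\bar\pi}:=\{(c_{j,\bar\pi(j)},p):p\in F_{j,\bar\pi(j)}(g)\},\qquad
 C_j^{\bar q}:=\{(-c_{ja},\bar q_{ja}):a\in A_g(j)\}.
\]
The selections of these two families have gains $\eta^{\bar\pi,q}$ and $-\eta^{\pi,\bar q}$, respectively. All extrema in $K$ are attained. Therefore $\ell\le K\ell$ exactly when $\ell$ is a subsolution of some $C^{\bar\pi}$, and $Ku\le u$ exactly when $-u$ is a subsolution of some $C^{\bar q}$. The first half of Lemma~\ref{lem:box} now gives (c)$\Rightarrow$(d).

Assume (d). By (i) and (ii), $\eta^{\bar\pi,\bar q}=0$, so both families have a selection of zero gain. The family $C^{\bar\pi}$ satisfies \eqref{eq:cond} by (i) and (iii). The family $C^{\bar q}$ satisfies it, for some constant, by (ii) and because it has finitely many selections. The second half of the lemma gives (c).
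\end{proof}

\section{Planning with or without a Bellman Certificate}
\label{sec:planning}
The planner of \cite{wa} is the approximately shifted Halpern iteration of Zurek and Chen \cite{zc}, run with the robust operator $T$. Given a budget $N\ge1$, it computes $x_N:=T^N0$ and $\widehat g_N:=x_N/N$, and then iterates
\begin{equation}
 z_0:=x_N,\qquad z_{t+1}:=\frac2{t+3}z_0+\frac{t+1}{t+3}\bigl(Tz_t-\widehat g_N\bigr).
 \label{eq:halpern}
\end{equation}
It returns $Z_N:=z_N$ and any $\pi_N\in\Pi_D$ that attains the maxima in $TZ_N$. When \eqref{eq:bellman} is solvable, the next result is \cite[Theorem~6.1]{wa}.

\begin{theorem}[Planning]
\label{thm:plan}
In every model of Section~\ref{sec:model}, the vectors $\widehat g_N$, $TZ_N-Z_N$, and $Z_N/N$ converge to $g^\star$. For all sufficiently large $N$, every possible output $\pi_N$ has $g^{\pi_N}=g^\star$ and is optimal against history-dependent nature, from all states and for all four payoffs.
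\end{theorem}

\begin{proof}
We use two facts about the model. The first is that $g^\star$ is the max-min value of all four payoffs. The second is that there are comparison points $y_N$ with
\begin{equation}
 x_N/N\to g^\star,\qquad y_N/N\to g^\star,\qquad Ty_N-y_N\to g^\star .
 \label{eq:points}
\end{equation}
If \eqref{eq:bellman} is solvable, Theorem~\ref{thm:main} gives the first fact and Step~1 gives the second. Otherwise both come from Appendix~\ref{app:cited}.

\emph{1. Comparison points from a solution.} Let $(g,h)$ solve \eqref{eq:bellman}, so that $g=g^\star$, and put $y_t:=h+tg$. Every move satisfies $r_{ja}+p^\top y_t-(y_{t+1})_j=e+td$. With $D_\pi$ and $D_q$ as in Section~\ref{sec:bellman}, it follows that
\[
 \min_{D_\pi}(e+td)\le(Ty_t-y_{t+1})_j\le\max_{D_q}(e+td).
\]
As $t\to\infty$, the negative part of $e+td$ on $D_\pi$ and its positive part on $D_q$ decrease pointwise to zero. By Dini's theorem they do so uniformly, so $\|Ty_t-y_{t+1}\|\to0$. Nonexpansiveness gives $\|x_N-y_N\|\le\|h\|+\sum_{t<N}\|Ty_t-y_{t+1}\|=o(N)$. This proves \eqref{eq:points}.

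\emph{2. The three limits.} Fix $N$, put $Hz:=Tz-\widehat g_N$, and let
\[
 \delta_N:=\max\bigl\{\|x_N-y_N\|/N,\ \|Hy_N-y_N\|\bigr\}.
\]
By \eqref{eq:points}, $\delta_N\to0$. We have $\|Hz_t-y_N\|\le\|z_t-y_N\|+\delta_N$, and $z_{t+1}$ is a convex combination of $z_0$ and $Hz_t$. Induction gives $\|z_t-y_N\|\le(N+t)\delta_N$. Hence $\|Z_N/N-\widehat g_N\|\le3\delta_N$, and $\|Hz_t-z_0\|\le L:=(3N+1)\delta_N$ for $t\le N$. Subtracting consecutive updates in \eqref{eq:halpern} gives
\[
 z_{t+1}-z_t=\frac{t+1}{t+3}(Hz_t-Hz_{t-1})+\frac{2}{(t+2)(t+3)}(Hz_{t-1}-z_0)\qquad(t\ge1).
\]
Since $\|z_1-z_0\|\le L/3$, induction gives $\|z_{t+1}-z_t\|\le2L/(t+3)$ for $t\le N$. Also $Hz_N-z_{N+1}=\frac2{N+3}(Hz_N-z_0)$, so
\[
 \|TZ_N-Z_N-\widehat g_N\|=\|Hz_N-z_N\|\le\frac{4L}{N+3}\le12\delta_N .
\]
As $\widehat g_N\to g^\star$, all three limits follow.

\emph{3. Greedy controllers.} Put $\theta_N:=\|TZ_N-Z_N-g^\star\|$, and let $\pi\in\Pi_D$ be a possible output for infinitely many $N$. For these $N$,
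\[
 r_{j,\pi(j)}+p^\top Z_N\ge(TZ_N)_j\ge(Z_N)_j+g_j^\star-\theta_N
 \qquad(j\in S,\ p\in\U_{j,\pi(j)}).
\]
Dividing by $N$ and passing to the limit gives $p^\top g^\star\ge g_j^\star$. So for each such $N$, the pair $(g^\star-\theta_N\one,Z_N)$ has $d\ge0$ and $e\ge0$ on all of $D_\pi$. Lemma~\ref{lem:path} gives $I_i^-(\pi,\tau)\ge g_i^\star-\theta_N$ for all $i$ and $\tau$. Since $\theta_N\to0$, the controller $\pi$ secures $g^\star$ for all four payoffs, and $g^\pi=g^\star$. Each of the finitely many other controllers is a possible output for only finitely many $N$.
\end{proof}

\begin{remark}[Finite horizons]
The finite-horizon estimates through which \cite{wa} proves Theorem~\ref{thm:main} can be recovered afterwards. For $\theta>0$, Step~1 gives $s\ge0$ with $e+sd\ge-\theta$ on $D_\pi$. Taking expectations in \eqref{eq:identity} yields $NJ_N(i;\pi,\tau)\ge N(g_i-\theta)-\spn(h)-s\,\spn(g)$. The reversed estimate for nature holds with $\theta=0$, because $D_q$ is finite.
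\end{remark}

\begin{remark}[Models without a solution]
Wang and Atia run the planner on a model with no Bellman solution and observe a decreasing displacement error, which their theorem does not cover \cite[Appendix~B.6]{wa}. Theorem~\ref{thm:plan} shows that this error tends to zero.
\end{remark}

\section{Conclusion}
Vector Bellman optimality for compact robust MDPs follows from one observation: under either Bellman selector, play accumulates only at gain-preserving moves. The same lemma certifies the greedy controllers of the Halpern planner, and a finite intersection argument gives the exact solvability criterion. \textbf{Limitations.} Our arguments need finitely many states and controller actions, and they let nature respond separately to each action. The extension of the planning theorem to models without a Bellman solution relies on the cited results in Appendix~\ref{app:cited}, and gives no rate or computable budget. We do not revisit the randomized fixed-policy equations or the sufficient conditions for solvability in \cite{wa}.

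\appendix

\section{Related work}
\label{app:related}
The closest work is \cite{wa}. The Bellman system, Theorems~\ref{thm:main} and~\ref{thm:solv}, and the solvable case of Theorem~\ref{thm:plan} are due to its authors. What we add is the shorter proofs and the unsolvable case of Theorem~\ref{thm:plan}.

\textbf{Sample-path optimality.}
Combining the bias residual with the martingale strong law is Mandl's method for constant gains \cite{mandl}; see \cite{cavazos} for a later development. With finitely many actions, it is a familiar fact that the value along a play is a sub- or supermartingale and that value-changing actions eventually stop. It appears in stochastic games \cite{gk} and underlies the gain-dropping time of \cite{zc}. With compact row sets such moves may continue forever, and Lemma~\ref{lem:path} uses cluster points of the play instead. The sign conditions \eqref{eq:lex}, the bound on the expected total drift, and the expectation of \eqref{eq:identity} all occur in \cite[Appendix~E]{wa}. We use them before taking expectations, which makes the near-face estimate and the payoff equivalence theorem unnecessary.

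\textbf{Existence of a bias.}
The condition on canonical biases is Schweitzer's \cite{schweitzer}, and the reduction of the two-player problem to two barriers is from \cite{wa}. Our proof of Lemma~\ref{lem:box} joins Blackwell's vanishing-discount argument for finite models \cite{blackwell} to the finite intersection property. Passing to finite subsets of a compact action set is a known device, used for example in the proof of \cite[Theorem~3.4]{gpv}. We claim no priority for this one-player lemma. Its purpose is to supply in a few lines the step that \cite{wa} takes from the literature.

\textbf{Anchored planning.}
Anchored iteration and the use of discounted fixed points to study a nonexpansive map go back at least to Halpern \cite{halpern}. The induction on increments in Section~\ref{sec:planning} is that of Sabach and Shtern \cite{sabach}, in the form for approximate fixed points used in \cite[Appendix~G]{wa}. Comparison with $h+tg$ and the use of the direction $Z_N/N$ to control greedy actions come from \cite{zc,wa}. Our changes are to isolate condition \eqref{eq:points}, to verify it with discounted values, and to replace the action and policy gaps by Lemma~\ref{lem:path} and a subsequence argument.

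\section{Cited value results and planning without a solution}
\label{app:cited}
This appendix completes the proof of Theorem~\ref{thm:plan} when \eqref{eq:bellman} has no solution. Nothing else in the paper depends on it. For $0<\eps<1$, let $V_\eps$ be the unique solution of $V_\eps=T((1-\eps)V_\eps)$.

\textbf{Discounted limit.} In every model of Section~\ref{sec:model}, $\eps V_\eps\to g^\star$ as $\eps\downarrow0$, and $g_i^\star=\sup_{\sigma\in\Pi_H}\inf_{\tau\in\Q_H}\Psi_i(\sigma,\tau)$ for each of the four payoffs \cite[Theorems~3.4--3.6, Corollary~3.7, and Lemma~4.8]{gpv}.

\textbf{Tauberian theorem.} Let $\Phi$ be a nonexpansive map of a Banach space such that $\lambda\mapsto\lambda\Phi(x/\lambda)$ is Lipschitz on $(0,1]$, uniformly in $x$. If the solutions of $v_\lambda=\lambda\Phi((1-\lambda)v_\lambda/\lambda)$ converge as $\lambda\downarrow0$, then $\Phi^N(0)/N$ converges to the same limit \cite[Theorem~1.2]{ziliotto}.

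\textbf{Comparison points.} As observed in \cite[Appendix~D]{wa}, the Tauberian theorem applies to $T$, because $\lambda\,(T(x/\lambda))_j=\max_a\{\lambda r_{ja}+m_{ja}(x)\}$. Here $v_\eps=\eps V_\eps$, so $x_N/N\to g^\star$. Now take $\eps:=1/(N+1)$ and $y_N:=(1-\eps)V_\eps$. Then $Ty_N=V_\eps$, and therefore
\[
 Ty_N-y_N=\frac{y_N}{N}=\eps V_\eps\longrightarrow g^\star .
\]
This proves \eqref{eq:points}, so Steps~2 and~3 of the proof of Theorem~\ref{thm:plan} apply. \qed

\end{document}
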